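\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{^{\uparrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\title{The Price of Sample Imbalance in Transfer Learning\\ for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much a large source sample can help to complete a rank-$r$ target matrix when the sources are close to the target in nuclear norm. \citet{lxw} obtained the pooled rate $rM/N$ plus a similarity term, where $M$ is the larger dimension, provided that the target sample size $n_0$ is at least a fixed fraction of the total size $N$. We prove that no estimator can dispense with this sample-balance condition. Under their remaining assumptions, and for $N$ up to the number of entries, we determine the minimax risk within a factor $\sqrt{\log(2r)}$. It contains the additional term $rM/\sqrt{Nn_0}$, the geometric mean of the pooled and target-only rates. The obstruction persists for a single, uniformly sampled source with Gaussian noise. In that model we locate the threshold for consistency at $\sqrt{Nn_0}\approx rM$, up to logarithms, over a polynomial range of parameters. In one example the balanced rate is $M^{-1/10}$, yet the minimax risk is bounded away from zero.
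\end{abstract}

\section{Introduction}

Transfer learning is most attractive when target data are scarce and related data are plentiful. The theory for sparse regression supports this use. Procedures that learn from the sources and then correct the bias on the target sample have errors of the form ``pooled rate plus a similarity term'', even when the sources are far larger than the target \citep{bastani,lcl,tf}. \citet{he} show that this form survives differences between the design covariances, if these are well conditioned and each source is large.

In this paper, we ask whether the same form is correct for matrix completion. The target $A_0\in\mathbb R^{m_1\times m_2}$ has rank at most $r$, and each source matrix is within nuclear distance $h$ of it. There are $N$ noisy entries in total, of which $n_0$ come from the target. Put $M=m_1\vee m_2$ and $\eps=h/\sqrt{m_1m_2}$. Allowing unknown, non-uniform sampling distributions, \citet{lxw} prove that their estimator TransMC has mean squared error of order at most
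\begin{equation}\label{eq:old}
\frac{rM}{N}+\min\Big\{\eps\sqrt{\frac M{n_0}},\ \eps^2\Big\}.
\end{equation}
They give a matching lower bound when $\eps^2\lesssim r^2M/n_0$. Their upper bound needs the sample-balance condition $n_0/N\ge c_0$, under which $rM/N$ has the order of the target-only rate, and they note that $N/n_0\to\infty$ is not covered. The condition serves to absorb a term $rM/\sqrt{Nn_0}$ in their proof. By analogy with regression, one might take that term for an artifact of the analysis.

Several other lines of work are related. \citet{klopp} shows that the usual single-sample guarantees hold for any sampling distribution that is bounded below and has balanced marginals. \citet{cg} and \citet{wang} reweight a non-uniform sample so that it looks uniform in spectral norm. \citet{jalan} obtain entrywise minimax bounds for transfer when whole rows and columns are missing. \citet{zhao} study spectral transfer in multi-task regression, with a lower bound for a noiseless source. \citet{cm} and \citet{hx} quantify the cost of not knowing how relevant each source is, whereas here $h$ is known and every source is relevant. To our knowledge, the best previous lower bound for the present model is that of \citet{lxw}, which never exceeds \eqref{eq:old}.

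Our work adds two results. First, we show that the term $rM/\sqrt{Nn_0}$ belongs to the minimax risk, up to a factor $\sqrt{\log(2r)}$. The risk can therefore exceed \eqref{eq:old} by nearly $\sqrt{N/n_0}$. Second, we show that \eqref{eq:old} fails even for one uniformly sampled source with Gaussian noise, to the point that consistent estimation can be impossible while \eqref{eq:old} tends to zero polynomially. Our constructions combine several known devices: the joint perturbation of design and regression function \citep{robins}, Poisson moment matching by Chebyshev polynomials \citep{wy}, rank reduction by random projection \citep{alon}, and the truncated second moment method (see, e.g., \citealp{banks}).

Section \ref{sec:setup} states the model. Section \ref{sec:method} describes the estimators and the hard instances, and Section \ref{sec:theory} gives the theorems. Section \ref{sec:disc} discusses what remains open. The proofs are collected in Section \ref{sec:proofs}.

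\section{Problem Setup}\label{sec:setup}

We observe independent samples
\[
Y_i^{(k)}=\langle X_i^{(k)},A_k\rangle+\xi_i^{(k)},\qquad i\in[n_k],\quad k=0,1,\ldots,K,
\]
where $k=0$ is the target. The matrix $X_i^{(k)}$ is the indicator of one entry, which is $(j,l)$ with probability $P^{(k)}_{jl}$. Let $N=\sum_kn_k$, $\alpha_k=n_k/N$ and $\bar A=\sum_k\alpha_kA_k$. After transposing if necessary, write $m=m_1\le m_2=M$ and $d=m+M$. The following are the assumptions of \citet{lxw}, with the entry bound and the noise variance both set to one.

\begin{assumption}\label{a:mat}
$\operatorname{rank}(A_0)\le r$, and for all $k$ we have $\|A_k\|_\infty\le1$ and $\|A_k-A_0\|_*\le h$.
\end{assumption}

\begin{assumption}\label{a:samp}
Every entry of every $P^{(k)}$ lies between $1/(\mu mM)$ and $L_2/(m\log^3d)$. Every row sum and column sum of $P^{(k)}$ is at most $L_1/m$.
\end{assumption}

\begin{assumption}\label{a:noise}
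Given $X_i^{(k)}$, the noise $\xi_i^{(k)}$ has mean zero, variance one, and moment generating function at most $\exp(L_3^2u^2)$ at every $u\in\mathbb R$.
\end{assumption}

\begin{assumption}\label{a:het}
The sampling heterogeneity satisfies
\[
\Big\|\sum_{k=0}^K\alpha_kP^{(k)}\odot(A_k-\bar A)\Big\|\le\frac{L_4}{\sqrt{Nm}},
\qquad
\max_{j,l}\frac{\sum_{k=0}^K\alpha_kP^{(k)}_{jl}}{P^{(0)}_{jl}}\le L_5.
\]
\end{assumption}

The first part of Assumption \ref{a:het} keeps the bias caused by pooling different designs at the level of the pooled noise. All our hard instances obey it.

Throughout, $\mu,L_1,\ldots,L_5$ are fixed constants, each at least $10$. We assume that $d$ exceeds an absolute constant and that
\begin{equation}\label{eq:size}
1\le r\le m,\qquad h>0,\qquad 3m\log^5d\le n_0<N\le mM.
\end{equation}
This implies every sample size condition in Theorem 4.1 of \citet{lxw} except $n_0/N\ge c_0$. The minimax risk is
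\[
\cR=\inf_{\hat A}\ \sup\ \E\,\frac{\|\hat A-A_0\|_F^2}{mM},
\]
where the supremum runs over all $K$, all source sizes with sum $N-n_0$, and all models satisfying Assumptions \ref{a:mat}--\ref{a:het}. The estimator knows $r$, $h$, the constants and the sample sizes. We write $\cR_1$ for the minimax risk over the subclass in which $K=1$, $P^{(1)}$ is uniform, and all noise is standard Gaussian. Clearly $\cR_1\le\cR$.

\subsection{Notation}
\begin{itemize}
\item $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$ are the spectral, Frobenius, nuclear and maximum-entry norms, and $\odot$ is the entrywise product.
\item $J$ is an all-ones matrix of the appropriate size, and $U=J/(mM)$ is the uniform sampling distribution. $D_x$ is the diagonal matrix with diagonal $x$, and $d_H$ is the Hamming distance.
\item Given positive integers $g,q$ with $gq\le m$ and a $q\times M$ matrix $V$, we form the $m\times M$ matrix $V\up$ by repeating each row $g$ times and appending zero rows. This multiplies the singular values by $\sqrt g$. The first $gq$ rows are called \emph{active}, and the $g$ copies of one entry form a \emph{cell}.
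\item Constants $c,C$, and those implicit in $\lesssim$, are absolute in the lower bounds. In the upper bound they may depend on $\mu,L_1,\ldots,L_5$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.
\end{itemize}

\section{Methodology}\label{sec:method}

We first recall the estimators that give the upper bound. We then build a hard target sample, and describe two ways of attaching sources to it.

\subsection{Pooling and debiasing}
The two steps of TransMC \citep{lxw} are
\begin{align*}
\tilde A&=\argmin_{\|A\|_\infty\le1}\Big\{\frac1N\sum_{k,i}\big(Y_i^{(k)}-\langle X_i^{(k)},A\rangle\big)^2+\lambda_1\|A\|_*\Big\},\\
\hat A_T&=\argmin_{\|A\|_\infty\le1}\Big\{\frac1{n_0}\sum_{i}\big(Y_i^{(0)}-\langle X_i^{(0)},A\rangle\big)^2+\lambda_2\|A-\tilde A\|_*\Big\}.
\end{align*}
We take $\lambda_1=C_0/\sqrt{Nm}$ and $\lambda_2=C_0/\sqrt{n_0m}$ with a large constant $C_0$.

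\subsection{A target sample that hides the contrast}\label{sec:target}
Most entries in column $j$ of our target are close to $tx_j$, for an unknown sign $x_j$. A few entries have the opposite sign. They are oversampled, so that both signs are equally frequent in the data. Repeated observations could betray the oversampled entries, and the next lemma prevents this.

\begin{lemma}\label{l:pair}
Let $\ell\ge1$ be an integer and $0<\beta<1/(64\ell)$. There is a random pair $(w,z)\in[\beta/3,\ell]\times\{\pm1\}$ such that
\[
\E w=\beta,\qquad \Pb(z=-1)\le64\ell\beta,\qquad
\sum_{k\ge1}\frac{|\E[z\,e^{-w}w^k]|}{k!}\le\beta2^{-\ell}.
\]
\end{lemma}

Thus $z$ is usually $+1$, but it looks like a fair sign once a Poisson$(w)$ count is known to be positive.

Fix $t>0$ and positive integers $g,q,\ell$. Set $\beta=2gn_0/(mM)$, and suppose that
\begin{equation}\label{eq:par}
gq\le m,\qquad \log_2q\le\ell\le2\log d,\qquad \ell\beta\le10^{-6}.
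\end{equation}
Let $W=(w_{ij})$ and $Z=(z_{ij})$ be $q\times M$ matrices formed from independent copies of $(w,z)$, and put $\bar z=\E z$. The target design is
\[
P^{(0)}=\Lambda/|\Lambda|,\qquad \Lambda=2n_0U+g^{-1}(W-\beta J)\up,
\]
where $|\Lambda|$ is the sum of the entries of $\Lambda$. Each entry of $\Lambda$ in cell $(i,j)$ equals $w_{ij}/g$. Independently, draw $x$ uniformly from $\{\pm1\}^M$, and define
\[
S_x=t(JD_x)\up,\qquad B=t\big((Z-\bar zJ)D_x\big)\up,\qquad\text{so that}\qquad B+\bar zS_x=t(ZD_x)\up.
\]
The rank-one matrix $\bar zS_x$ acts as the contrast. The matrix $B$ has small spectral norm and acts as the shared part. It remains to keep the sources from revealing $B$.

\subsection{Sources that hide the shared part}\label{sec:sources}

\textbf{Construction I: three populations.} Let $A_0=t(ZD_x)\up$, with Gaussian target noise. For $s\in\{-1,0,1\}$ put $A^{[s]}=B+20st\,J\up$. Let $\omega=\operatorname{Var}(z)/400$. At an active entry, write $\theta$ for the value of $B/(20t)$ there, and set
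\[
\pi_{\pm1}=\frac13+\frac{\theta^2-\omega\mp\theta}{2},\qquad \pi_0=\frac13-(\theta^2-\omega).
\]
At the other entries set $\pi_s=1/3$. Since $|\theta|\le1/10$, the three matrices $\pi_s$ have entries in $[1/4,1/2]$. They sum to $J$. Let $\bar\pi_s$ be the mean entry of $\pi_s$, and put $P^{[s]}=\pi_s/(\bar\pi_smM)$.

There are $K=N-n_0$ sources with one observation each. Independently for each $k$, we set $(A_k,P^{(k)})=(A^{[s]},P^{[s]})$ with probability $\bar\pi_s$. A source response with mean $y\in[-1,1]$ equals $\pm2$ with probability $(1\pm y)^2/8$, and equals $0$ otherwise. It has variance one, so Assumption \ref{a:noise} holds by Hoeffding's lemma.

\medskip\noindent
\textbf{Construction II: one uniform source.} Here $m=q=M$ and $g=1$, so $B$ need not have low rank. We replace it by a random low-rank matrix with mean $B$. Let $\rho=r-1$, and suppose that $\|B\|\le\kappa$ for a fixed number $\kappa$. Draw $G,H\in\mathbb R^{M\times\rho}$ so that the columns of $\binom GH$ are independent centered Gaussian vectors with covariance
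\[
\Sigma=\begin{pmatrix}I&B/\kappa\\B^T/\kappa&I\end{pmatrix},\qquad 0\preceq\Sigma\preceq2I.
\]
Take $P^{(1)}=U$, Gaussian noise in both samples, and
\[
A_1=\frac\kappa\rho\,GH^T,\qquad F=A_1-B,\qquad A_0=A_1+\bar zS_x=tZD_x+F.
\]

\section{Theory}\label{sec:theory}

We state the result for the full model first, and then the result for a single uniform source.

\subsection{The minimax rate without sample balance}
For $u>0$, define
\[
\Psi(u)=1\wedge\left[\frac{rM}N+\min\left\{\eps^2,\ \frac{rM}{n_0},\ \eps\sqrt{\frac M{n_0}}+\frac{rM}{\sqrt{uNn_0}}\right\}\right].
\]

\begin{theorem}\label{t:main}
Under \eqref{eq:size},
\[
c\,\Psi(\log(2r))\le\cR\le C\,\Psi(1).
\]
The upper bound is attained by one of $\tilde A$, $\hat A_T$, the target-only nuclear norm estimator and the zero matrix.
\end{theorem}

\noindent Three comments are in order.
\begin{itemize}
\item[1.] The lower bound is the new part. The upper bound is implicit in the proof of Theorem 4.1 of \citet{lxw}. In the worst case over their model, no reweighting or further debiasing improves on these four estimators by more than a factor of order $\sqrt{\log(2r)}$.

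\item[2.] The sample-balance condition is necessary for \eqref{eq:old}. Write $\Gamma=N/n_0$, and take $r=\lceil\Gamma^{3/2}\rceil$ and $\eps^2=rM/\sqrt{Nn_0}\le1$. Then $\eps\sqrt{M/n_0}\le rM/N$, so \eqref{eq:old} is at most $2rM/N$. On the other hand,
\[
\cR\gtrsim\sqrt{\frac{\Gamma}{\log(2\Gamma)}}\cdot\frac{rM}N.
\]
Hence \eqref{eq:old} fails for every estimator when $\Gamma\to\infty$, however slowly. This can happen even when $n_0\gg rM$.

\item[3.] Construction I uses many very small sources and non-Gaussian source noise. The model permits both. The next theorem shows that \eqref{eq:old} also fails without them.
\end{itemize}

\subsection{A single uniformly sampled source}

\begin{theorem}\label{t:single}
Suppose that \eqref{eq:size} holds with $m=M$, and that
\begin{equation}\label{eq:range}
(n_0/M)^2\le r\le\sqrt M,\qquad N\ge r^{3/2}M.
\end{equation}
Then
\[
\cR_1\ge c\min\left\{1,\ \eps^2,\ \frac{r^2M^2}{Nn_0\log^3d}\right\}.
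\]
This remains true if $A_0-A_1$ is known to have rank one.
\end{theorem}

\noindent The theorem has two consequences.
\begin{itemize}
\item[1.] Let $M\to\infty$ with $\eps\asymp1$, within the range of Theorem \ref{t:single}. If $\sqrt{Nn_0}/(rM)\to\infty$, then $\cR_1\to0$ by Theorem \ref{t:main}. If $\sqrt{Nn_0}\le rM/\log^{3/2}d$, then $\cR_1\gtrsim1$. So the sample size that must exceed the number of parameters is $\sqrt{Nn_0}$, whereas \eqref{eq:old} suggests $N$.

\item[2.] Take $r=\lfloor M^{1/2}\rfloor$, $n_0=\lceil M^{6/5}\rceil$, $N=\lceil M^{7/4}\rceil$ and $h=M$. Then \eqref{eq:old} is of order $M^{-1/10}$. The argument of Section \ref{sec:upper} shows that $A_1$ can be estimated with error $O(M^{-1/4})$. It also shows that $A_0$ could be estimated with error $O(M^{-1/10})$ if $A_1$ were known exactly. Nevertheless, $\cR_1\ge c$.
\end{itemize}

\section{Discussion}\label{sec:disc}

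With one sample, an unknown design that oversamples some entries is harmless under Assumption \ref{a:samp}. In transfer learning, the target design can concentrate on the entries where the sources leave the most uncertainty. Our results show that the resulting loss is unavoidable.

The hard target designs are unknown and far from uniform entrywise, so the new lower bounds do not apply to known or uniform target sampling. Two gaps also remain. We have not removed the factor $\sqrt{\log(2r)}$ in Theorem \ref{t:main}. For one uniform source, we have located the consistency threshold only in the range \eqref{eq:range}. Above that threshold, our lower bound involves the product of $rM/N$ and $rM/n_0$, while the upper bound involves their geometric mean.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{t:main}}

\subsubsection{The upper bound}\label{sec:upper}
We repeat the argument of \citet{lxw} to make clear that it does not use sample balance. Their Lemmas 8.1, 8.2 and 8.4 and a union bound give the following.

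\begin{lemma}[\citealp{lxw}]\label{l:cited}
Under Assumptions \ref{a:mat}--\ref{a:het} and \eqref{eq:size}, the following holds with probability at least $1-5/d$. We have
\[
\Big\|\frac1N\sum_{k,i}\big(Y_i^{(k)}-\langle X_i^{(k)},\bar A\rangle\big)X_i^{(k)}\Big\|\le\frac C{\sqrt{Nm}},
\]
and, for all $\Delta$ with $\|\Delta\|_\infty\le2$,
\[
\frac1N\sum_{k,i}\langle X_i^{(k)},\Delta\rangle^2\ge\frac{c\|\Delta\|_F^2}{mM}-\frac{C\|\Delta\|_*}{\sqrt{Nm}}-\frac{C\log d}N.
\]
Both bounds also hold for the target sample alone, with $(n_0,A_0)$ in place of $(N,\bar A)$.
\end{lemma}

Work on this event, and put $\Delta=\tilde A-\bar A$. Comparing the pooled objective at $\tilde A$ and $\bar A$ gives, for large $C_0$,
\[
\frac{c\|\Delta\|_F^2}{mM}\le\lambda_1\Big(\|\bar A\|_*-\|\tilde A\|_*+\tfrac12\|\Delta\|_*\Big)+\frac{C\log d}N.
\]
Since $\|\bar A-A_0\|_*\le h$, decomposability of the nuclear norm at $A_0$ yields
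$\|\bar A\|_*-\|\tilde A\|_*\le2h+2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_*$. By Young's inequality,
\begin{equation}\label{eq:pool}
\frac{\|\Delta\|_F^2}{mM}+\lambda_1\|\Delta\|_*\lesssim\frac{rM}N+\eps\sqrt{\frac MN}.
\end{equation}
Thus $\tilde A$ estimates $A_0$ with error $O(rM/N+\eps^2)$. The same argument without sources gives $O(rM/n_0)$ for the target-only estimator.

Next, compare the debiasing objective at $\hat A_T$ and $A_0$. Lemma \ref{l:cited}, the triangle inequality and \eqref{eq:pool} give
\[
\frac{\|\hat A_T-A_0\|_F^2}{mM}\lesssim\lambda_2\big(h+\|\Delta\|_*\big)+\frac{\log d}{n_0}
\lesssim\eps\sqrt{\frac M{n_0}}+\frac{rM}{\sqrt{Nn_0}}.
\]
The last step uses $N/n_0\le M/\log^5d$. The failure event adds at most $20/d\lesssim rM/N$ to each risk. The zero matrix has risk at most one. Hence $\cR\lesssim\Psi(1)$.

\subsubsection{Reduction to sign recovery}\label{sec:reduction}
Both lower bounds use the next two lemmas, which are proved in Section \ref{sec:tech}.

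\begin{lemma}\label{l:design}
Under \eqref{eq:size} and \eqref{eq:par}, there is an event $\cE$, determined by $(W,Z)$ and of probability at least $0.9$, on which:
\begin{itemize}
\item[(i)] $3n_0/2\le|\Lambda|\le3n_0$, $P^{(0)}\ge U/5$ entrywise, and $P^{(0)}$ satisfies Assumption \ref{a:samp};
\item[(ii)] $\|P^{(0)}-U\|\le C\sqrt{\ell/(n_0m)}$, \ $\|Z-\bar zJ\|\le C\sqrt{g\ell n_0/m}$, \ and \ $\|Z-J\|_F\le\sqrt{qM}/8$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:sign}
Let the pairs $(x_j,\cD_j)$, $j\in[M]$, be independent, with $x_j$ uniform on $\{\pm1\}$. Suppose that the two conditional laws of each $\cD_j$ given $x_j$ are within total variation distance $1/16$. Then every $\hat x$ computed from $(\cD_j)_j$ and independent randomness satisfies
$\Pb(d_H(\hat x,x)\le M/4)\le e^{-M/16}$.
\end{lemma}

Given an estimator $\hat A$, let $\hat x$ minimize $\|\hat A-S_{x'}\|_F$ over $x'\in\{\pm1\}^M$. Then
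$\|\hat A-S_x\|_F\ge\frac12\|S_{\hat x}-S_x\|_F=t\sqrt{gq\,d_H(\hat x,x)}$. Consequently,
\begin{equation}\label{eq:reduce}
\|A_0-S_x\|_F\le\frac t4\sqrt{gqM}\ \text{ and }\ d_H(\hat x,x)>\frac M4
\quad\Longrightarrow\quad
\frac{\|\hat A-A_0\|_F^2}{mM}\ge\frac{t^2gq}{16m}.
\end{equation}

We Poissonize the target sample. Given the model, extend the sample to an infinite i.i.d.\ sequence, and reveal its first $n_0'\sim\mathrm{Poisson}(|\Lambda|)$ terms. On $\cE$ we have $n_0'\ge n_0$ with probability $1-o(1)$, and then $\hat x$ can be computed from the revealed data. Otherwise we redefine $\hat x$ to be a fixed vector.

Given $W$, the numbers $n_{ij}$ of revealed observations in the cells are independent Poisson$(w_{ij})$ variables. Define
\[
\cD_j=\big(n_{ij},\ x_jz_{ij}\mathbf 1\{n_{ij}\ge1\}\big)_{i\in[q]}.
\]
The pairs $(x_j,\cD_j)$ are independent. For one cell, the total variation distance between the laws given $x_j=1$ and $x_j=-1$ is
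\[
\sum_{k\ge1}\big|\Pb(n_{ij}=k,z_{ij}=1)-\Pb(n_{ij}=k,z_{ij}=-1)\big|\le\beta2^{-\ell},
\]
by Lemma \ref{l:pair}. Summing over the $q$ cells of a column gives
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathrm{Law}(\cD_j\mid x_j=1),\ \mathrm{Law}(\cD_j\mid x_j=-1)\big)\le q\beta2^{-\ell}\le10^{-6}.
\end{equation}
If the target mean matrix is $t(ZD_x)\up$, the whole revealed sample can be generated from $(\cD_j)_j$ and independent randomness. Indeed, positions within a cell are uniform, the noise is standard Gaussian, and the inactive rows involve no unknowns.

\subsubsection{The lower bound}
The terms found by \citet{lxw} are covered by the next lemma. Their parameter space has no entry bound, so we give a proof in Section \ref{sec:tech}.

\begin{lemma}\label{l:classic}
$\cR_1\gtrsim\min\{1,rM/N\}+\min\{1,\eps^2,\eps\sqrt{M/n_0},rM/n_0\}$.
\end{lemma}

Put $\ell=\lceil\log_2(2r)\rceil$ and $b=rM/\sqrt{\ell Nn_0}$. It remains to prove that
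\begin{equation}\label{eq:goal}
\cR\gtrsim\min\{1,\eps^2,b\}.
\end{equation}
If $N\le4\cdot10^{12}\ell n_0$, then $b\lesssim rM/N$. If $n_0\le M$, then the second term in Lemma \ref{l:classic} equals $\min\{1,\eps^2\}$. In both cases \eqref{eq:goal} follows from that lemma, so assume that neither holds.

Use Construction I with
\[
g=\Big\lfloor\frac{mM}{\sqrt{\ell Nn_0}}\Big\rfloor,\qquad
q=r\wedge\Big\lfloor\frac mg\Big\rfloor,\qquad
t=c_1\min\Big\{1,\frac h{\sqrt{gqM}}\Big\},
\]
where $c_1\le1/22$ is a small constant. We have $1\le g\le m$ because $M\le\sqrt{\ell Nn_0}\le N\le mM$. Also $\ell\beta\le2\sqrt{\ell n_0/N}\le10^{-6}$, so \eqref{eq:par} holds. Finally, $gq/m\ge(1\wedge b)/2$, and hence
\begin{equation}\label{eq:loss}
t^2gq/m\gtrsim\min\{1,\eps^2,b\}.
\end{equation}

\emph{The model is admissible on $\cE$.} The rank of $A_0$ is at most $q\le r$, and all entries of all matrices are at most $22t\le1$ in absolute value. Each contrast $A^{[s]}-A_0$ has the form $(JD_y)\up$ with $\|y\|_\infty\le21t$. It has rank at most one, so its nuclear norm is at most $21t\sqrt{gqM}\le h$. Entrywise, $U/2\le P^{[s]}\le2U$. Together with Lemma \ref{l:design}(i), this gives Assumption \ref{a:samp} and the second part of Assumption \ref{a:het}.

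For the first part of Assumption \ref{a:het}, fix $x$. In cell $(i,j)$, the value $\pi_s-1/3$ is a mean-zero function of the two-valued variable $z_{ij}$. It therefore equals $c_{s,j}(z_{ij}-\bar z)$ with $|c_{s,j}|\le1$. By Lemma \ref{l:design}(ii),
\[
\|\pi_s-J/3\|\le\sqrt g\,\|Z-\bar zJ\|\lesssim g\sqrt{\frac{\ell n_0}m}\le\frac{mM}{\sqrt{Nm}}.
\]
For any $m\times M$ matrix $V$ with mean entry $\bar v$, and any scalar $u$, we have $|\bar v-u|\sqrt{mM}\le\|V-uJ\|$. Hence
\begin{equation}\label{eq:center}
\|V-\bar vJ\|\le2\|V-uJ\|.
\end{equation}
It follows that $\|P^{[s]}-U\|\lesssim1/\sqrt{Nm}$. Since $\ell n_0\le N$, Lemma \ref{l:design}(ii) also gives $\alpha_0\|P^{(0)}-U\|\lesssim1/\sqrt{Nm}$.

Each $A_k-\bar A$ has the form $(JD_y)\up$ with $\|y\|_\infty\le42t$. The entrywise product with such a matrix sets the inactive rows to zero and multiplies on the right by $D_y$. As $\sum_k\alpha_k(A_k-\bar A)=0$, we obtain
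\begin{equation}\label{eq:het}
\Big\|\sum_k\alpha_kP^{(k)}\odot(A_k-\bar A)\Big\|
=\Big\|\sum_k\alpha_k(P^{(k)}-U)\odot(A_k-\bar A)\Big\|
\le42t\sum_k\alpha_k\|P^{(k)}-U\|.
\end{equation}
For small $c_1$ this is at most $1/\sqrt{Nm}$, whichever populations the sources belong to.

\emph{The sources carry no information.} Condition on $(x,W,Z)$. A source belongs to population $s$ and samples a given entry with probability $\pi_s/(mM)$, where $\pi_s$ is evaluated at that entry. So the sampled entry is uniform, and given the entry, the population has law $(\pi_s)_s$. At an active entry,
\[
\sum_s\pi_s(\theta+s)=0,\qquad\sum_s\pi_s(\theta+s)^2=\frac23-\omega.
\]
The response probabilities are quadratic polynomials in the mean $20t(\theta+s)$. Their average over $s$ is therefore free of $\theta$. At an inactive entry all three means vanish. Hence the source data are independent of $(x,W,Z)$ and of the target sample.

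\emph{Conclusion.} By \eqref{eq:tv} and Lemma \ref{l:sign}, $d_H(\hat x,x)>M/4$ with probability $1-o(1)$. On $\cE$ we have $\|A_0-S_x\|_F\le t\sqrt{gqM}/8$. So, with probability at least $1/2$, the model is admissible and the error bound in \eqref{eq:reduce} holds. Combined with \eqref{eq:loss}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{t:single}}

\subsubsection{Parameters and admissibility}
Write $\nu=n_0/M$ and $\tau=N/M$. By \eqref{eq:size} and \eqref{eq:range},
\begin{equation}\label{eq:rel}
\log^5d\le\nu\le\sqrt r,\qquad r^2\le M,\qquad\tau\ge r^{3/2}\ge r\nu.
\end{equation}
Take $g=1$, $q=M$ and $\ell=\lceil\log_2d\rceil$. Then $\beta=2\nu/M$, and \eqref{eq:par} holds for large $d$. Use Construction II with
\[
t=\frac14\min\Big\{1,\ \eps,\ \frac r{\sqrt{\nu\tau\log^3d}}\Big\},\qquad
\kappa=C_1t\sqrt{\nu\log d}.
\]
By Lemma \ref{l:design}(ii), we can choose $C_1$ so that $\|B\|\le\kappa$ on $\cE$. Outside $\cE$, set $A_1=B$.

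Put $\delta^2=\kappa^2/\rho$ and $\eta=C_2\delta\sqrt{\log d}$, with a large constant $C_2$. Then
\begin{equation}\label{eq:eta}
\delta^2\le\eta^2\lesssim\frac r{\tau\log d},\qquad
\frac{\eta^2}{t^2}\lesssim\frac{\nu\log^2d}r=o(1).
\end{equation}

Fix $(x,W,Z)$ with $\cE$ holding. Each of $G$ and $H$ has i.i.d.\ standard Gaussian entries. Each $F_{ij}$ is $\kappa/\rho$ times a sum of $\rho$ independent centered products of two standard Gaussians with correlation $B_{ij}/\kappa$. Therefore
\begin{equation}\label{eq:mom}
\E F_{ij}=0,\qquad\E F_{ij}^2=\delta^2+B_{ij}^2/\rho,\qquad\E F_{ij}^4\le C\delta^4.
\end{equation}
Define the event
\[
\cG=\big\{\|G\|\le3\sqrt M,\ \|H\|\le3\sqrt M,\ \|F\|_\infty\le\eta\big\}.
\]
Since $\rho\ge\log d$, Bernstein's inequality and the standard bound on the norm of a Gaussian matrix show that $\cG$ has conditional probability at least $1-d^{-10}$.

On $\cE\cap\cG$ the model is admissible. Indeed, $\operatorname{rank}(A_0)\le\rho+1=r$, the contrast has nuclear norm at most $tM\le h$, and all entries are bounded by $2t+\eta\le1$. The bound \eqref{eq:het} applies again. Its right side is $O(\sqrt{\ell\alpha_0/(NM)})=o(1/\sqrt{NM})$, because $P^{(1)}=U$ and $\alpha_0\le1/r$. The other sampling conditions follow from Lemma \ref{l:design}(i). Moreover,
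\begin{equation}\label{eq:near}
\|A_0-S_x\|_F\le tM/8+\eta M\le tM/4.
\end{equation}

\subsubsection{Comparison with an experiment that has independent columns}
Poissonize the source sample as well, with mean size $2N$. Each entry is then observed a Poisson$(p)$ number of times, where $p=2\tau/M$. At least $n_1$ source observations are revealed with probability $1-o(1)$, and otherwise we again let $\hat x$ be a fixed vector. Let $\Pb$ be the resulting joint law of the parameters and the data.

Define a second law $\Q$. It gives $(x,W,Z)$ and the sampling locations the same distribution as $\Pb$. Given these, the responses are independent. At entry $(i,j)$ they are $\mathcal N(tx_jz_{ij},1)$ for the target and $\mathcal N(B_{ij},1+\delta^2)$ for the source.

Under $\Q$ the columns are independent. Add the source observations in column $j$ to $\cD_j$. Given $x_j$, replacing their means $B_{ij}$ by zero changes the law of $\cD_j$ by a Kullback--Leibler divergence of at most
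\[
\frac p2\sum_i\E B_{ij}^2\lesssim pMt^2\ell\beta\lesssim\frac{r^2}{M\log^2d}=o(1).
\]
After this replacement the source observations are independent of everything else. By Pinsker's inequality and \eqref{eq:tv}, Lemma \ref{l:sign} applies, and
\begin{equation}\label{eq:Q}
\Q\big(d_H(\hat x,x)\le M/4\big)\le e^{-M/16}.
\end{equation}

For fixed $(x,W,Z)$, let $\cL_F$ be the likelihood ratio of the data under $\Pb$ given $F$ to the data under $\Q$. Put $\cL=\E_{G,H}[\mathbf 1_\cG\cL_F]$. The next lemma, proved in Section \ref{sec:tech}, says that the low-rank structure reveals very little.

\begin{lemma}\label{l:second}
On $\cE$, we have $\E_\Q[\cL^2\mid x,W,Z]\le\exp(CM/\log d)$.
\end{lemma}

By the Cauchy--Schwarz inequality and \eqref{eq:Q},
\[
\Pb\big(\cE\cap\cG\cap\{d_H(\hat x,x)\le M/4\}\big)
=\E_\Q\big[\mathbf 1_\cE\,\cL\,\mathbf 1\{d_H(\hat x,x)\le M/4\}\big]
\le e^{CM/\log d-M/32}=o(1).
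\]
Now use \eqref{eq:near} and \eqref{eq:reduce}. With probability at least $1/2$, the model is admissible and $\|\hat A-A_0\|_F^2/M^2\ge t^2/16$. Hence $\cR_1\ge t^2/32$. \qed

\subsection{Technical lemmas}\label{sec:tech}

\subsubsection{Proof of Lemma \ref{l:pair}}
Consider the nodes
\[
y_j=\frac1{64\ell}+\frac\ell{32}\Big(1-\cos\frac{j\pi}\ell\Big)\le\frac{5\ell}{64},\qquad j=0,\ldots,\ell,
\]
and their Lagrange basis polynomials $p_j$. For $0<y<y_0$, the sign of $p_j(y)$ is $(-1)^j$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. The polynomial $y\mapsto T_\ell(1+32(y_0-y)/\ell)$ equals $(-1)^j$ at $y_j$. Hence, for $0<y<y_0$,
\[
\sum_j|p_j(y)|=T_\ell\Big(1+\frac{32(y_0-y)}\ell\Big)\le T_\ell\Big(1+\frac1{2\ell^2}\Big)\le T_\ell\big(\cosh(1/\ell)\big)=\cosh1<2.
\]

Give weight $1/y$ to the point $(y,1)$ and weight $|p_j(y)|/y_j$ to each point $(y_j,(-1)^{j+1})$. Let $(w,z)$ follow the normalized weights. Then $y\le\E w\le3y$, and $\E w$ is continuous in $y$. So some $y\in[\beta/3,\beta]$ gives $\E w=\beta$. By Markov's inequality, $\Pb(z=-1)\le\Pb(w\ge y_0)\le64\ell\beta$.

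For a polynomial $f$ of degree at most $\ell$, the quantity $\E[zwf(w)]$ is proportional to $f(y)-\sum_jp_j(y)f(y_j)=0$. Thus $\E[zw^n]=0$ for $1\le n\le\ell+1$. For larger $n$ we use $|\E[zw^n]|\le\beta(5\ell/64)^{n-1}$. Expanding $e^{-w}$ gives
\[
\sum_{k\ge1}\frac{|\E[ze^{-w}w^k]|}{k!}
\le\sum_{n\ge\ell+2}\frac{2^n|\E[zw^n]|}{n!}
\le\beta\sum_{n>\ell}\frac{(5\ell/32)^n}{n!}
\le\beta\sum_{n>\ell}\Big(\frac{5e}{32}\Big)^n\le\beta2^{-\ell}.
\]
This completes the proof. \qed

\subsubsection{Proof of Lemma \ref{l:design}}
Each row sum of $\Lambda$, each column sum, and $|\Lambda|$ is a nonnegative constant plus a sum of independent variables in $[0,\ell]$. Their means are $2n_0/m$, $2n_0/M$ and $2n_0$. We have $n_0/(m\ell)\ge\log^4d$. By Bernstein's inequality, with probability $1-o(1)$, all row and column sums are at most $3n_0/m$ and $3n_0/2\le|\Lambda|\le3n_0$. Every entry of $\Lambda$ lies between $2n_0/(3mM)$ and $\ell$. This gives (i).

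For (ii), we use Theorem 3.1 of \citet{bvh}. For a fixed matrix $V$ and independent standard Gaussians $\gamma_{ij}$, it gives
\[
\E\|(\gamma_{ij}V_{ij})\|\lesssim\sigma_1+\sigma_2+\|V\|_\infty\sqrt{\log d},
\]
where $\sigma_1$ and $\sigma_2$ are the largest Euclidean norms of a row and a column of $V$. Now let $V$ be a $q\times M$ matrix with independent centered entries, of variance at most $\sigma^2$ and bounded by $u$. Gaussian symmetrization, followed by Bernstein's inequality for the squared row and column norms, yields
\[
\E\|V\|\lesssim\sigma\sqrt M+u\sqrt{\log d}.
\]
Here $\operatorname{Var}(w)\le\ell\beta$, $\operatorname{Var}(z)\le256\ell\beta$ and $M\beta=2gn_0/m\ge\ell\log d$. So both $\E\|W-\beta J\|$ and $\E\|Z-\bar zJ\|$ are $O(\sqrt{g\ell n_0/m})$. By Markov's inequality, the two norms obey this bound with probability at least $0.95$. In that case $\|\Lambda-2n_0U\|\lesssim\sqrt{\ell n_0/m}$, and \eqref{eq:center} with (i) gives the bound on $\|P^{(0)}-U\|$.

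Finally, $\E\|Z-J\|_F^2\le256\ell\beta\,qM$. By \eqref{eq:par} and Markov's inequality, the last bound in (ii) fails with probability less than $0.02$. \qed

\subsubsection{Proof of Lemma \ref{l:sign}}
The posterior law of $x$ is a product. The expectation of its largest atom is therefore at most $\big((1+1/16)/2\big)^M$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. The product of these two bounds is at most $e^{-M/16}$. \qed

\subsubsection{Proof of Lemma \ref{l:classic}}
Use uniform sampling and Gaussian noise. For $q\le r$ and $g=\lfloor m/q\rfloor$, let $A_0=tV\up$ with $V\in\{\pm1\}^{q\times M}$. Either take $A_1=A_0$ and put $n=N$, or take $A_1=0$ and put $n=n_0$. Flipping one sign of $V$ gives a Kullback--Leibler divergence of at most $2nt^2/(qM)$. Since $gq\ge m/2$, Assouad's lemma \citep[Theorem 2.12]{tsybakov} gives a risk of at least $ct^2$ whenever $t^2\le qM/(4n)$.

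In the first case choose $q=r$ and $t^2=\min\{1,rM/(4N)\}$. In the second case, $\|A_0-A_1\|_*\le t\sqrt{qmM}$. We may therefore choose
\[
q=r\wedge\big\lceil\eps\sqrt{n_0/M}\,\big\rceil,\qquad t^2=\min\{1,\ qM/(4n_0),\ \eps^2/q\}.
\]
These two choices give the two terms. \qed

\subsubsection{Proof of Lemma \ref{l:second}}
Fix $(x,W,Z)$ with $\cE$ holding. Let $(G',H')$ be an independent copy of $(G,H)$, with corresponding matrix $F'$ and event $\cG'$.

Consider an entry at which $F$ and $F'$ take the values $f$ and $f'$. For one target observation there, the product of the two likelihood ratios has $\Q$-mean $e^{ff'}$. For one source observation, a Gaussian integral gives the mean
\[
k(f,f')=\frac{1+\delta^2}{\sqrt{1+2\delta^2}}\exp\Big(\frac{(1+\delta^2)ff'-\delta^2(f^2+f'^2)/2}{1+2\delta^2}\Big).
\]
Averaging over the Poisson counts, we get
\begin{equation}\label{eq:two}
\E_\Q[\cL_F\cL_{F'}]=\exp\Big\{\sum_{i,j}w_{ij}\big(e^{F_{ij}F'_{ij}}-1\big)+p\sum_{i,j}\big(k(F_{ij},F'_{ij})-1\big)\Big\}.
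\end{equation}

On $\cG\cap\cG'$, the first sum is at most $2\eta^2|\Lambda|\lesssim M/\log d$, by \eqref{eq:rel} and \eqref{eq:eta}. For $|f|,|f'|\le\eta$, Taylor expansion gives
\[
k(f,f')-1=(1-\delta^2)ff'+\tfrac12(f^2-\delta^2)(f'^2-\delta^2)+O(\eta^6).
\]
The remainders contribute $O(N\eta^6)=O(M/\log d)$, because $\tau^2\ge r^3$. So the exponent in \eqref{eq:two} is at most $\Phi_1+\Phi_2+CM/\log d$, where
\[
\Phi_1=p(1-\delta^2)\langle F,F'\rangle,\qquad
\Phi_2=\frac p2\sum_{i,j}(F_{ij}^2-\delta^2)\big((F'_{ij})^2-\delta^2\big).
\]
Fix $(G',H')$ in $\cG'$. By the Cauchy--Schwarz inequality, it suffices to show that $\log\E e^{2\Phi_1}$ and $\log\E[\mathbf 1_\cG e^{2\Phi_2}]$ are both at most $CM/\log d$.

\medskip\noindent
(1) \emph{Bounding $\Phi_1$.} We can write $2\Phi_1=u\sum_{a=1}^\rho(\zeta_a^TR\zeta_a-\operatorname{tr}R)$, where the $\zeta_a$ are independent standard Gaussian vectors and
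\[
u=\frac{2p(1-\delta^2)\kappa}\rho,\qquad
R=\frac12\Sigma^{1/2}\begin{pmatrix}0&F'\\F'^T&0\end{pmatrix}\Sigma^{1/2}.
\]
On $\cG'$ we have $\|R\|\le\|F'\|\le10\kappa M/\rho$ and $\|R\|_F^2\le2M^2\eta^2$. Hence $u\|R\|\le40\tau\delta^2/\rho=o(1)$. Apply the inequality $-\frac12\log(1-2y)-y\le2y^2$, valid for $|y|\le1/4$, to the eigenvalues of $uR$. This gives
\[
\log\E e^{2\Phi_1}\le2\rho u^2\|R\|_F^2\lesssim\tau^2\eta^4\lesssim\frac{r^2}{\log^2d}\le\frac M{\log^2d}.
\]

\noindent
(2) \emph{Bounding $\Phi_2$.} Take two points $(G,H)$ and $(\tilde G,\tilde H)$ of $\cG$, and mark the quantities at the second point with a tilde. Then
\[
|\Phi_2-\tilde\Phi_2|\le pM\eta^3\|F-\tilde F\|_F,\qquad
\|F-\tilde F\|_F\le\frac{3\kappa\sqrt M}\rho\big(\|G-\tilde G\|_F+\|H-\tilde H\|_F\big).
\]
So $\Phi_2$ is Lipschitz on $\cG$, with a constant $\sigma$ satisfying
\[
\sigma^2\lesssim\frac{M\tau^2\eta^8}r\lesssim\frac{Mr^3}{\tau^2\log^4d}\le\frac M{\log^4d}.
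\]
Also $|\Phi_2|\le N$ on $\cG$. Extend $\Phi_2$ from $\cG$ to a $\sigma$-Lipschitz function on the whole space. Truncate the extension to $[-N,N]$, and call the result $\Phi^*$.

By \eqref{eq:mom} and $\|B\|_F^2\le M\kappa^2$,
\[
|\E\Phi_2|\le pM\eta^2\delta^2\lesssim r^2/\tau\le\sqrt r,\qquad\E\Phi_2^2\lesssim N^2.
\]
The functions $\Phi^*$ and $\Phi_2$ differ with probability at most $d^{-10}$. Hence $|\E\Phi^*-\E\Phi_2|\lesssim Nd^{-5}\le1$. Since $\Sigma\preceq2I$, Gaussian concentration yields
\[
\log\E[\mathbf 1_\cG e^{2\Phi_2}]\le\log\E e^{2\Phi^*}\le2\E\Phi^*+4\sigma^2\lesssim\frac M{\log d}.
\]
This proves the lemma. \qed

\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2013)]{alon} Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. \emph{STOC}.
\bibitem[Bandeira and van Handel(2016)]{bvh} Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
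\bibitem[Banks et al.(2018)]{banks} Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
\bibitem[Bastani(2021)]{bastani} Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science} 67.
\bibitem[Chakraborty and Maity(2026)]{cm} Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\bibitem[Cheng and Ge(2018)]{cg} Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. \emph{COLT}.
\bibitem[Hanneke and Xu(2026)]{hx} Hanneke, S. and Xu, M. (2026). When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.
\bibitem[He et al.(2024)]{he} He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. \emph{AISTATS}.
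\bibitem[Jalan et al.(2025)]{jalan} Jalan, A., Jedra, Y., Mazumdar, A., Mukherjee, S. S. and Sarkar, P. (2025). Optimal transfer learning for missing not-at-random matrix completion. \emph{ICML}.
\bibitem[Klopp(2014)]{klopp} Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20.
\bibitem[Li et al.(2022)]{lcl} Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84.
\bibitem[Liu et al.(2025)]{lxw} Liu, D., Xie, Y. and Weng, H. (2025). Transfer learning for matrix completion. arXiv:2507.02248. Statements are quoted from the version with the sample-balance condition.
\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
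\bibitem[Tian and Feng(2023)]{tf} Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang et al.(2021)]{wang} Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021). Matrix completion with model-free weighting. \emph{ICML}.
\bibitem[Wu and Yang(2019)]{wy} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\bibitem[Zhao et al.(2026)]{zhao} Zhao, B., Kolar, M. and Lv, J. (2026). SMART: A spectral transfer approach to multi-task learning. arXiv:2604.20161.
\end{thebibliography}

\end{document}
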